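# Evolving Aspirations and the Limits of Cooperation

Claude

*Autonomous unpublished manuscript*

Two satisficing players repeat a 2×2 game, as in Karandikar, Mookherjee, Ray and Vega-Redondo (1998). Aspirations adjust at speed $\varepsilon$ and tremble with probability $\eta$. Mutual cooperation pays $\sigma$, mutual defection pays $\delta\in(0,\sigma)$, a lone defector gets $\theta\neq\delta$, and a lone cooperator gets $0$. If $0<\theta\le2\sigma-\delta$ for each player, cooperation prevails as $\varepsilon$ and $\eta$ vanish together, provided $\eta\log(1/\eta)=o(\varepsilon)$. The players need not be alike. For identical players with $0\le\theta\le2\sigma$, exponentially rare trembles suffice. The first payoff bound is sharp if all inertia functions are allowed, and the second is sharp if $\delta$ and the tremble density may vary too. For every inertia function, the original cooperation theorem is false when $\theta$ is large. *Journal of Economic Literature* Classification Numbers C72, D83.

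## 1. INTRODUCTION

Karandikar, Mookherjee, Ray and Vega-Redondo [6] study two players who keep an action while it meets their aspirations. Aspirations follow experienced payoffs and occasionally tremble. The main theorem of [6] concerns a class of symmetric games containing every symmetric Prisoner's Dilemma. It asserts that cooperation receives all the long run weight if first the tremble probability $\eta$, and then the adjustment speed $\varepsilon$, is sent to zero. It does not say how rare trembles must be for a given speed.

This paper lets the two parameters vanish together. In the notation of the abstract, with $\theta\ne\delta$, the first result (Theorem 1) is the following.

*If $\theta+\delta\le2\sigma$, the long run frequency of outcomes other than mutual cooperation is at most of order $\eta\log(1/\eta)/\varepsilon$, plus a term exponentially small in $1/\varepsilon$.*

The players may differ in their inertia, their trembles and, when both have $\theta>0$, their payoffs. If aspirations can tremble above $\sigma$, the frequency is also at least of order $\min\{1,\eta/\varepsilon\}$ (Proposition 2). In that case $\eta=\varepsilon^k$ yields cooperation if and only if $k>1$.

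The other results describe larger temptations, for identical players. When $\theta+\delta>2\sigma$, some inertia functions require exponentially rare trembles (Theorem 3). Such trembles suffice as long as $\theta\le2\sigma$ (Theorem 2). Beyond that point even the iterated limit can fail, with one player exploiting the other nearly all the time (Theorem 4). So the theorem of [6] needs a restriction on payoffs, and the largest bound on $\theta/\sigma$ that secures it is 2.

Section 2 sets out the model and Section 3 states the results. Section 4 explains them and locates the gap in [6]. Sections 5 and 6 discuss earlier work and open questions. The proofs are in Section 7.

## 2. THE MODEL

The stage game is

| | $C$ | $D$ |
|---|---|---|
| $C$ | $(\sigma_1,\sigma_2)$ | $(0,\theta_2)$ |
| $D$ | $(\theta_1,0)$ | $(\delta,\delta)$ |

Throughout, $\sigma_i>\delta>0$ and $0\le\theta_i\ne\delta$, and $\theta_1,\theta_2$ are both positive or both zero. The common value $\delta$ is a choice of units. The pairs $CC$ and $DD$ are called *diagonal*.

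A state consists of an action pair $\omega$ and aspirations $x=(x_1,x_2)$. Player $i$'s payoff is $u_i(\omega)$. Her aspiration lies in a compact interval $\Lambda_i$ containing her payoffs.

### 2.1. The Model without Trembles

At date $t$, player $i$'s *disappointment* is $y=x_i(t)-u_i(\omega_t)$. Independently of her opponent, she repeats her action with probability $p_i(y)$ and switches with probability $q_i(y)=1-p_i(y)$.

The *inertia function* $p_i$ is continuous and nonincreasing, and equals 1 for $y\le0$. For $y>0$ it satisfies $\tilde p<p_i(y)<1$ and $q_i(y)\le My$, where $\tilde p>0$ and $M$ are constants.

Aspirations obey

$$x_i(t+1)=\lambda x_i(t)+\varepsilon u_i(\omega_t),\qquad \varepsilon=1-\lambda. \tag{1}$$

Let $P$ be the resulting transition kernel. A *pure strategy state* (pss) is a state with $x=u(\omega)$.

### 2.2. The Model with Trembles

With probability $\eta$, independently across players and dates, the value $\alpha$ given by (1) is replaced by a draw from a density $g_i(\cdot\mid\alpha)$ on $\Lambda_i$. This density is continuous in $\alpha$ and positive on a neighborhood of $\alpha$ in $\Lambda_i$.

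The trembled process is Feller on a compact space, so it has an invariant distribution. Let $\mu$ be any such distribution, and put

$$\ell=\mu(\omega\ne CC).$$

The model is *symmetric* if $\sigma_i,\theta_i,p_i,\Lambda_i,g_i$ do not depend on $i$. The subscripts are then dropped, and the model is that of [6].

The *reduced chain* moves among the four pss's. In one step, a player chosen by a fair coin trembles once, and the untrembled process then runs to its limit.

**PROPOSITION 1** ([6, Propositions 1–4]). *In the symmetric model, fix $\varepsilon$. The untrembled process converges almost surely to a pss. As $\eta\to0$, $\mu$ converges weakly to the unique invariant distribution $\mu^*$ of the reduced chain.*

Theorem 1 of [6] asserts that $\mu^*(CC)\to1$ as $\varepsilon\to0$ in every symmetric model.

## 3. MAIN RESULTS

The letters $c$ and $\bar c$ denote positive constants that do not depend on $\varepsilon$, $\eta$ or $\mu$.

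**THEOREM 1.** *Suppose $\theta_i+\delta\le2\sigma_i$ for $i=1,2$. Then, for all sufficiently small $\varepsilon$ and $\eta$,*

$$\ell\le\bar c\,\frac{\eta\log(1/\eta)}{\varepsilon}+e^{-c/\varepsilon}.$$

This covers all the coordination and common interest games of [6]. It also covers, for instance, the Prisoner's Dilemma with payoffs $5,3,1,0$. Apart from the logarithm, the first term cannot be improved.

**PROPOSITION 2.** *If $\sigma_i<\max\Lambda_i$ for some $i$, then $\ell\ge c\min\{1,\eta/\varepsilon\}$ for all sufficiently small $\varepsilon$ and $\eta$.*

Rarer trembles allow a larger temptation.

**THEOREM 2.** *In a symmetric model with $\theta\le2\sigma$, for all sufficiently small $\varepsilon$ and $\eta$,*

$$\ell\le\eta e^{\bar c/\varepsilon}+e^{-c/\varepsilon}.$$

*In particular, $\mu^*(CC)\ge1-e^{-c/\varepsilon}$.*

The last two theorems concern symmetric models. They show in what sense each payoff condition is sharp.

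**THEOREM 3.** *Suppose $\theta+\delta>2\sigma$, and fix any tremble density. There are an inertia function and $c>0$ such that $\ell\ge c$ for all sufficiently small $\varepsilon$ and $\eta$ with $\eta\ge e^{-c/\varepsilon}$.*

**THEOREM 4.** (i) *Fix any $\sigma$, $\delta$ and $p$. For all sufficiently large $\theta$ and every tremble density, $\mu^*(CD)+\mu^*(DC)\to1$ as $\varepsilon\to0$.*

(ii) *Fix any $\theta>2\sigma$ and any tremble density on $\Lambda=[0,\theta]$ that moves aspirations by at most $\sigma$. For every sufficiently small $\delta$ there is an inertia function for which $\mu^*(CC)\to0$ as $\varepsilon\to0$.*

## 4. INFORMAL DISCUSSION

(i) *Why $\theta+\delta\le2\sigma$ matters.* During an excursion from $CC$, player 1 returns to $C$ at least as often as she leaves it. She is never more likely to switch than at $CD$, where her payoff is lowest. On average, then, $CD$ fills at most half of the excursion. In a Prisoner's Dilemma player 2 therefore averages less than $(\theta+\delta)/2$. If this is at most $\sigma$, excursions cannot sustain an aspiration above $\sigma$, and the effect of a tremble dies out quickly.

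(ii) *Traps.* If $\theta+\delta>2\sigma$, the cycle $CC\to CD\to DD\to CC$ pays player 2 more than $\sigma$ on average. Her aspiration can then stay above $\sigma$, which keeps the cycle going. The process escapes only after an exponentially long time.

(iii) *The gap in [6].* Lemma 3 of [6] asserts that an aspiration is unlikely *ever* to fall well below the maxmin payoff. Its proof bounds the probability of a single descent. A trap, however, offers exponentially many opportunities to descend.

The chance of a descent must therefore be compared with the chance of settling at $CC$. When $\theta\le2\sigma$, settling at $CC$ requires one player to tolerate a disappointment of at most about $\delta/2$. Settling at $CD$ requires her to tolerate one of about $\delta$, so cooperation wins. When $\theta$ is large, both aspirations are trapped far above $\sigma$. Lowering one of them is then easier than lowering both, and exploitation wins.

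## 5. RELATED LITERATURE

The model and the question come from [6], as do two ingredients of the proofs. Lemma 2 below is an exponential version of Lemmas 2, 5, 7 and 8 of [6], and identity (2) appears in the proof of Theorem 2 there.

Chasparis, Arapostathis and Shamma [3] rework the reduction to a finite chain and extend it to many players and actions. They obtain efficiency in a class of coordination games with payoff-dominant outcomes, again by taking the tremble probability to zero first. Their result does not give cooperation in the Prisoner's Dilemma.

Cho and Matsui [4] are closest in their conclusions. They study symmetric 2×2 games in which the aspiration is the average of all past payoffs. They find cooperation in the Prisoner's Dilemma exactly when the gain from defection is modest. The insight that a large temptation can defeat aspiration learning is thus already in their work. Their step size decreases to zero. Here it is constant, so every trap is eventually left and the outcome depends on the route of escape.

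The inequality $\theta+\delta<2\sigma$ is familiar from Nowak and Sigmund [8], as the condition under which win-stay, lose-shift resists unconditional defectors. Posch, Pichler and Sigmund [9] study other ways of adapting aspirations in 2×2 games. Efficiency in wider classes of games is obtained in [1, 7] with different learning rules.

Lemma 1 is an averaging estimate of a kind standard in stochastic approximation (see [2]). Comparing the exponential costs of rival escapes follows Freidlin and Wentzell [5].

## 6. EXTENSIONS AND CONCLUDING COMMENTS

Three questions remain open here.

(a) *The logarithm.* A factor $\log(1/\eta)$ separates the first term in Theorem 1 from Proposition 2.

(b) *Large temptations.* For a given game with $\theta>2\sigma$ and a given inertia function, the results do not always determine the limit of $\mu^*$.

(c) *Unequal players.* The proof of Theorem 2 compares one player's tolerance of disappointment with the other's, and so uses symmetry. Theorem 1 needs no such comparison.

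## 7. PROOFS

Unless trembles are mentioned, the process is untrembled. Constants may change from line to line, and $\varepsilon$ is taken small after all other parameters are fixed. An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-c/\varepsilon}$, uniformly over the initial states under discussion.

Let $W$ bound the lengths of the $\Lambda_i$, so that aspirations move by at most $\varepsilon W$ per period. Put

$$m_i=\min\{\delta,\theta_i\},\qquad n=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil .$$

Then $\lambda^n\le\varepsilon$. Write $\max x$ and $\min x$ for the larger and smaller aspiration.

*Trembles.* Given $y<\max\Lambda_i$, there are $r,c>0$ such that a tremble from any $\alpha$ lands above $\min\{\alpha,y\}+r$ with probability at least $c$. This holds near each $\alpha$ by Fatou's lemma, and uniformly by compactness. Call such a tremble *successful*.

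Let $\phi=1-(1-\eta)^2$, and let $Q$ be the one-step kernel conditional on at least one tremble. Iterating $\mu=(1-\phi)\mu P+\phi\mu Q$ gives

$$\mu=\mu S,\qquad\text{where } S=QU,\quad U=\sum_{t\ge0}\phi(1-\phi)^tP^t. \tag{2}$$

*Runs.* Define

$$\Phi_i(y)=\int_0^y\frac{-\log p_i(z)}{z}\,dz\quad(y>0),\qquad \Phi_i(y)=0\quad(y\le0).$$

This function is Lipschitz, and strictly increasing for $y>0$. Put $\bar\varepsilon=-\log\lambda$, so that $0\le1/\varepsilon-1/\bar\varepsilon\le1$. Since $p_i$ is monotone,

$$-\bar\varepsilon\log p_i(\lambda y)\le\Phi_i(y)-\Phi_i(\lambda y)\le-\bar\varepsilon\log p_i(y). \tag{3}$$

If the current disappointments are $y_1,y_2$, the current pair is repeated forever with probability $\prod_{t\ge0}p_1(\lambda^ty_1)p_2(\lambda^ty_2)$. By (3) and a union bound, this is at least each of

$$\tilde p^{\,2}e^{-[\Phi_1(y_1)+\Phi_2(y_2)]/\varepsilon}\qquad\text{and}\qquad1-M(y_1^++y_2^+)/\varepsilon. \tag{4}$$

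In particular, some pair is eventually repeated forever, almost surely.

*Drifts.* The *frozen chain* at $x$ is the chain on action pairs obtained by holding aspirations at $x$. A *drift* at $x$ is a vector $u(\pi)-x$, where $\pi$ is an invariant distribution of the frozen chain and $u(\pi)$ is its mean payoff vector. The drift correspondence has a closed graph. Hence a strict inequality for all drifts on a compact set extends to a neighborhood of that set.

**LEMMA 1.** *Let $G$ be a compact set of aspirations and let $f$ be $C^1$ near $G$. Suppose $\nabla f(x)\cdot v>\gamma$ for every $x\in G$ and every drift $v$ at $x$. For each $d>0$ there is $c>0$ such that, with probability at least $1-e^{-c/\varepsilon}$,*

$$f(x(t))-f(x(s))\ge\gamma\varepsilon(t-s)-d \tag{5}$$

*whenever $s\le t\le e^{c/\varepsilon}$ and $x(s),\dots,x(t-1)\in G$.*

*Only continuity of the $q_i$ is needed, and the same $c$ serves for all switching functions uniformly close enough to them. The lemma also holds when player 1 is held at $D$, with the frozen chain restricted to $\{DD,DC\}$.*

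*Proof.* There is $k$ such that, for every $x\in G$ and every initial pair, the expected average of $\nabla f(x)\cdot(u(\omega_t)-x)$ over $k$ periods of the frozen chain exceeds $\gamma$. Otherwise a limit of occupation measures, as $k\to\infty$, would be an invariant distribution violating the hypothesis. By compactness the average is at least $\gamma+3\gamma'$ for some $\gamma'>0$.

By uniform continuity, a block of $k$ periods of the true process starting in $G$ raises $f$ by at least $(\gamma+2\gamma')\varepsilon k$ in expectation. The same holds for nearby switching functions. Block increments are $O(\varepsilon k)$. By Azuma's inequality, the probability that $j$ consecutive blocks start in $G$ and together raise $f$ by less than $(\gamma+\gamma')\varepsilon kj$ is at most $e^{-c'j}$.

A violation of (5) requires $t-s\ge h/\varepsilon$ for some constant $h>0$, and an incomplete block contributes only $O(\varepsilon k)$. Sum over $j$ and over $s\le e^{c/\varepsilon}$, with $c$ small. ∎

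A special case will be used repeatedly. Let $G=G'\cap\{y_0\le f\le y_1\}$ and $\gamma>0$, and suppose $y_1>y_0+2d$ and $f(x(0))>y_0+d$. Apply (5) from date 0, or from just after the last visit above $y_1$. Up to the first exit from $G'$ or date $e^{c/\varepsilon}$, this gives

$$f(x(t))\ge\min\{f(x(0))+\gamma\varepsilon t-d,\;y_1-2d\}. \tag{6}$$

**LEMMA 2.** *Let $0<b<\min_i(\sigma_i-\delta)/5$. There is a positive $a<\min\{b,\delta/2\}$ with the following property. Put*

$$\Gamma=\{x_i\ge m_i-a\ (i=1,2),\ \max x\ge\delta+2b\},$$

$$\Gamma^+=\{x_i\ge m_i+a\ (i=1,2),\ \max x\ge\delta+2b\}.$$

*From any state with $x\in\Gamma$, w.h.p.:*

(i) *$x(t)\in\Gamma^+$ for $n\le t\le\varepsilon^{-3}$;*

(ii) *if initially $x_i\le\sigma_i-b$ for both $i$, then $CC$ is eventually played forever.*

*Proof.* First, every drift has a positive first coordinate when $x_1=m_1$ and $x_2\ge\delta+b$.

- If $m_1>0$, player 1 never leaves $D$ and is disappointed at $CD$, so $\pi(CD)=0$. Player 2 is disappointed at $DD$ and $DC$, so $\pi$ charges both or neither. Since $\theta_1\ne\delta$ and $\sigma_1>m_1$, it follows that $u_1(\pi)>m_1$.
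- If $\theta_1=\theta_2=0$, player 2 is disappointed at both off-diagonal pairs. So $\pi$ charges the diagonal and $u_1(\pi)>0$.

The same holds with the players exchanged. Hence there are $a_0\in(0,b)$ and $\gamma>0$ such that the drift of $x_i$ exceeds $\gamma$ whenever $|x_i-m_i|\le a_0$ and $\max x\ge\delta+b$.

Take $a<\min\{a_0/3,\delta/2,\gamma b/(7W)\}$ and $w=\lceil3a/(\gamma\varepsilon)\rceil$. Aspirations move by less than $b$ in $2w$ periods. Apply (6) with $d=a$. W.h.p., from date $w$ on and for as long as $\max x\ge\delta+b$ has held, $x(t)$ lies in

$$R=\{x_i\ge m_i+a\ (i=1,2),\ \max x\ge\delta+b\}.$$

Here and in the next paragraph the horizon is $2\varepsilon^{-3}$.

In $R$, the pair $CC$ is reached within three periods with probability at least $c$. To see this, say $x_2\ge\delta+b$. Either off-diagonal pair can lead to $DD$, since the cooperator is disappointed. If $\theta_1>\delta$, both players are disappointed at $DD$ and may switch together. If $\theta_1<\delta$, the path $DD\to DC\to CC$ is available. So w.h.p. every stretch of $w$ periods spent in $R$ contains a play of $CC$.

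Let $T$ be the first date with $x_i\le\sigma_i-b$ for both $i$. Before $T$ we have $\max x>\delta+4b$, which proves (i) if $T>\varepsilon^{-3}$.

Otherwise, up to date $T+2w$, we have $\max x\ge\delta+2b$ if $T>0$, and $\max x\ge\delta+b$ if $T=0$. Between $T+w$ and $T+2w$, therefore, $x\in R$ and $x_i\le\sigma_i$. So $CC$ is played with both players satisfied. It is then repeated forever, and each $x_i$ increases to $\sigma_i$. Since $\varepsilon(n-2w)\to\infty$, both assertions follow. ∎

Theorems 1 and 2 are covered by two cases, each with its own constant $K$:

**(A)** $\theta_i+\delta\le2\sigma_i$ for both $i$. Put $K=0$.

**(B)** The model is symmetric and $2\sigma-\delta<\theta\le2\sigma$. Put $K=\Phi((\theta+\delta)/2-\sigma)$.

In case (B), $\theta>\sigma$, $m_i=\delta$ and $K\le\Phi(\delta/2)<\Phi(\delta)$.

**LEMMA 3.** *Assume* (A) *or* (B), *and let $\Gamma$ be as in Lemma 2. From any state with $x\in\Gamma$, with probability at least $ce^{-K/\varepsilon}$, the pair $CC$ is played at all dates from $2n+3$ on.*

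*Proof.* Put $\nu_i=\max\{\sigma_i,(\theta_i+\delta)/2\}$. Run the frozen chain at $x\in\Gamma^+$ from $\omega\ne CC$ until the first play of $CC$, at date $T$. Let $N_{CD},N_{DD},N_{DC}$ be the expected numbers of visits before $T$. They are finite and continuous in $x$, because $\Gamma^+\subset R$. The key inequality is

$$E\sum_{t<T}(u_2(\omega_t)-\nu_2)<0. \tag{7}$$

This is immediate if $\theta_2<\delta$, so let $\theta_2>\delta$. Player 1 ends at $C$, so she switches from $C$ to $D$ no more often than from $D$ to $C$. Taking expectations,

$$q_1(x_1)N_{CD}\le q_1(x_1-\delta)N_{DD}+q_1(x_1-\theta_1)N_{DC}\le q_1(x_1)(N_{DD}+N_{DC}).$$

Thus $N_{CD}\le ET/2$, and $\theta_2N_{CD}+\delta(N_{DD}+N_{DC})\le\nu_2ET$. The left side of (7) is therefore at most $-\delta N_{DC}$. This is negative, because the path $CD\to DD\to DC$ has positive probability.

By compactness there is $c_0>0$ such that, on $\Gamma^+$,

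$$h(\omega,x):=E\sum_{t<T}(u_2(\omega_t)-\nu_2+c_0)\le0.$$

The function $h$ is continuous, with $h(CC,x)=0$. For the true process, put $z_t=(x_2(t)-\nu_2)/\varepsilon+h(\omega_t,x(t))$. While aspirations remain in $\Gamma^+$,

$$z_{t+1}-\lambda z_t=u_2(\omega_t)-\nu_2+h(\omega_{t+1},x(t+1))-\lambda h(\omega_t,x(t)).$$

The right side is nonpositive if $\omega_t=CC$. Otherwise it is bounded, with conditional mean $-c_0+o(1)$. So, for a small constant $k>0$, the conditional mean of $e^{kz_{t+1}}$ is at most $e^{k\lambda z_t}$.

Let $V_t=e^{kz_t}$ if $x(n),\dots,x(t)\in\Gamma^+$, and $V_t=0$ otherwise. Note that $x(t+1)$ is known at date $t$. Jensen's inequality gives $EV_{t+1}\le(EV_t)^\lambda$, so

$$EV_{2n}\le(e^{kW/\varepsilon})^{\lambda^n}\le e^{kW}.$$

The same argument applies to player 1. By Markov's inequality and Lemma 2(i), with probability at least $1/2$ we have $x(2n)\in\Gamma^+$ and $x_i(2n)\le\nu_i+\bar c\varepsilon$ for both $i$. Then $CC$ follows within three periods with probability at least $c$.

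In case (A), both disappointments are now at most $\bar c\varepsilon$. In case (B), total payoffs never exceed $2\sigma$, so $x_1+x_2\le2\sigma+\bar c\varepsilon$. One disappointment is then at most $\bar c\varepsilon$, and the other at most $\nu-\sigma+\bar c\varepsilon$. Apply (4) and the Lipschitz property of $\Phi_i$. ∎

The next lemma replaces Lemma 3 of [6].

**LEMMA 4.** *Assume* (A) *or* (B), *with $\theta_1,\theta_2>0$. Let $\rho>0$, and let $v_i\in(0,m_i)$ satisfy $\Phi_i(m_i)-\Phi_i(v_i)>K$. From any state with $\min x\ge\rho$, w.h.p. $x_i(t)\ge v_i$ for both $i$ and all $t\ge n$.*

*Proof.* *Step 1.* If $0<x_i\le m_i$, no invariant distribution charges the pair at which $i$ cooperates alone. The drift of $x_i$ is thus at least $m_i-x_i$. By (6), for each $d>0$, w.h.p. $x_i(n)>m_i-d$.

*Step 2.* For each $\kappa>0$, with probability at least $e^{-(K+\kappa)/\varepsilon}$, one diagonal pair is played at all dates from $3n+3$ on.

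To prove this, choose $b$ in Lemma 2 with $\Phi_1(3b)+\Phi_2(3b)<\kappa$. By Step 1, w.h.p. $x_i(n)\ge\max\{m_i-a,m_i/2\}$. If $x(n)\in\Gamma$, use Lemma 3. If not, then $\max x(n)<\delta+2b$. In that event either the pair is $CC$ and both players are satisfied, or $DD$ is reached within one period with probability at least $c$. Now use (4).

*Step 3.* Choose $w_i\in(v_i,m_i)$ and $\kappa>0$ with $\Phi_i(w_i)-\Phi_i(v_i)>K+2\kappa$. By Step 1, w.h.p. $x_i(n)>w_i$. Call $t>n$ an *attempt* if $x_1(t-1)>w_1\ge x_1(t)$ and neither $x_i$ has fallen below $v_i$ since date $n$.

Apply Step 2 at an attempt, with $\rho=\min_iv_i$. With conditional probability at least $e^{-(K+\kappa)/\varepsilon}$, that attempt is among the last $3n+4$. Hence the expected number of attempts is at most $(3n+4)e^{(K+\kappa)/\varepsilon}$.

While $0<x_1\le w_1$, the quantity

$$e^{-\Phi_1(x_1)/\bar\varepsilon}\,\mathbf 1\{\text{player 1 plays }C\}$$

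is a supermartingale. At $CD$ this is (3). At $CC$ the aspiration rises, and at $D$ player 1 does not switch.

To fall below $v_1$, she must play $C$ at an aspiration below $v_1/\lambda$. By optional stopping, the probability that this happens after a given attempt, before $x_1$ exceeds $w_1$ again, is at most $\bar ce^{-[\Phi_1(w_1)-\Phi_1(v_1)]/\varepsilon}$. Summing over attempts gives at most $\bar cne^{-\kappa/\varepsilon}$. Player 2 is treated in the same way. ∎

**LEMMA 5.** *Assume* (B). *From any state with $x\in\Gamma$, w.h.p. $CC$ is eventually played forever.*

*Proof.* By Lemmas 2 and 4, there is $v>0$ such that w.h.p. $x(n)\in\Gamma^+$ and $\min x(t)\ge v$ for all $t\ge n$. The final pair is then diagonal, and it remains to exclude $DD$.

If player 1 is held at $D$ and $x_2$ is frozen at $y>\delta$, player 2's mean payoff is

$$k(y)=\frac{\delta q(y)}{q(y)+q(y-\delta)}<\delta.$$

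Put $y^*=(\sigma+\delta)/2$. For $x_2>\delta$, define

$$Z(x)=\delta(x_1-\delta)+(\theta-\delta)(x_2-\delta),\qquad\tau(y)=\int_{y^*}^y\frac{dz}{z-k(z)},$$

$$\Psi(x)=Z(x)e^{-\tau(x_2)}-(\theta-\delta)(y^*-\delta).$$

The function $\Psi$ has three properties.

[a] Its derivative along the drift is zero when player 1 is held at $D$. Indeed, $Z$ vanishes at $(\delta,\delta)$ and $(\theta,0)$, so its derivative is $-Z$. The derivative of $\tau(x_2)$ is $-1$.

[b] We have $\Psi(x_1,y^*)=\delta(x_1-\delta)$. For $x_2>y^*$ we have $e^{-\tau(x_2)}>(y^*-\delta)/(x_2-\delta)$, so $\Psi>0$ if also $x_1\ge\delta$. Thus $(\delta,y^*)$ is the only zero of $\Psi$ on the set $F=\{x_2=y^*\}\cup\{x_1\ge\delta,\ x_2\ge y^*\}$.

[c] On $\{x_1\le\delta,\ x_2\ge y^*\}$, differentiation gives $\partial_1\Psi\ge c$ and $0\le\partial_2\Psi\le\bar c$. So there is $\zeta\in(0,\theta-\sigma)$ such that, on this set, a play of $CC$ raises $\Psi$ whenever $x_2\le\sigma+\zeta$.

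Write $\bar\Psi=\Psi(\min x,\max x)$. Call a state *quiet* if its pair is $CC$ and $\max x\le\sigma+\zeta$. Let $T\ge n$ be the first date at which either $\max x\le y^*$, or $\bar\Psi\le0$ and the state is not quiet.

If $T=\infty$, the final pair is not $DD$. If $T=n$, then [b] forces $\max x\le y^*$, and Lemma 2(ii) applies. If $n<T<\infty$, then [b] and [c] give $\bar\Psi\ge-\bar c\varepsilon$ at $T$. If moreover $\max x(T)\le y^*$, then $\max x(T)\ge y^*-\varepsilon W$ and $\min x(T)\ge\delta-\bar c\varepsilon$, so Lemma 2(ii) applies again.

In the remaining case, relabel the players so that at $T$ we have $v\le x_1\le\delta$, $x_2>y^*$ and $|\Psi|\le\bar c\varepsilon$. For any small $h>0$, w.h.p. player 1 plays $D$ within $h/\varepsilon$ periods. There are two possibilities if she starts at $C$.

- If the pair is $CD$ and $x_2\le\theta$, it persists until she switches, which has probability at least $c$ each period.
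- Otherwise $x_2>\sigma+\zeta$. Each step of $CC\to CD\to DD$ then has probability at least $c$ throughout these periods.

Let $T'$ be the first date after $T$ with $x_1>\delta$ or $x_2\le y^*$. Once at $D$, player 1 stays there until $T'$. Player 2 meanwhile earns at most $\delta$, so $T'-T\le\bar c/\varepsilon$. Use [a], and apply Lemma 1 to $\pm\Psi$ with $\gamma<0$ close to zero. Taking $h$ small, for any prescribed $d>0$, w.h.p. $|\Psi(x(T'))|<d$.

Also $x(T')$ is within $\varepsilon W$ of $F$. By [b] and compactness, $x(T')$ is as close to $(\delta,y^*)$ as desired when $d$ is small. Lemma 2(ii) completes the proof. ∎

*Proof of Theorems 1 and 2.* Assume $\eta\le\varepsilon$, since otherwise both bounds are trivial. Define successful trembles with $y=\delta$, and take $b<r/3$ in Lemma 2. Put $\xi=\max\{\eta,e^{-1/\varepsilon}\}$ in case (A), and $\xi=e^{-1/\varepsilon}$ in case (B). Let

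$$H=\{\omega=CC,\ \sigma_i-a\le x_i\le\sigma_i+\xi\ (i=1,2)\},\qquad j=\lceil\varepsilon^{-1}\log(W/\xi)\rceil.$$

By (4), the process started in $H$ leaves it with probability at most $2M\xi/\varepsilon$.

In case (A), put $N=2n+3+j$. Then $N\le\bar c\log(1/\eta)/\varepsilon$ and $N\le\varepsilon^{-3}$.

In case (B), from any state the current pair is held for $j$ periods with probability at least $e^{-\bar c/\varepsilon}$. After that it changes with probability at most $2M\xi/\varepsilon$. So there is $N$ with $2n\le N\le e^{\bar c/\varepsilon}$ such that w.h.p., from date $N$ on, the pair is constant and aspirations are within $\xi$ of its payoffs.

*Claim 1.* From any state with $x\in\Gamma$, the probability of being outside $H$ at date $t$ is at most $(1-c)^{\lfloor t/N\rfloor}+2M\xi/\varepsilon+e^{-c/\varepsilon}$.

In case (B) this follows from Lemma 5. In case (A), Lemma 3 shows that $H$ is reached by date $N$ with probability at least $c$. Lemma 2(i) shows that w.h.p. $x(N)\in\Gamma$. Iterating proves the claim.

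*Claim 2.* Fix $\rho>0$. Suppose $\min x\ge\rho$, or only $\max x\ge\rho$ when $\theta_1=\theta_2=0$. With probability at least $c$, for all $t\ge N$,

$$x_i(t)\ge m_i-a/2\ \ (i=1,2)\qquad\text{and}\qquad\max x(t)\ge\delta-a/2. \tag{8}$$

In case (B), Lemma 4 shows that w.h.p. the final pair is diagonal, which suffices.

In case (A), the first condition holds w.h.p. by Lemma 4, and holds surely if $\theta_1=\theta_2=0$. It implies the second if some $\theta_i>\delta$.

Suppose then that both $\theta_i<\delta$. Let $T$ be the first date with $\max x\le\delta$; if there is none, the second condition holds. If the pair at $T$ is off-diagonal, some player's disappointment is at least a positive constant. For $T=0$ this follows from the hypothesis, and for $T>0$ from $\max x\ge\delta-\varepsilon W$. So with conditional probability at least $c$, a diagonal pair is played at $T$ or $T+1$. It satisfies both players and is repeated forever. This gives the second condition for $t\ge2n$, and proves the claim.

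Now put $\Delta=\eta N+\xi/\varepsilon+e^{-c/\varepsilon}$. It suffices to show that $\mu(H^c)\le\bar c\Delta$, and we may assume $\Delta$ is small. The kernel $U$ waits at least $N$ periods with probability at least $1-2\eta N$. By Claim 1, $U(s,H^c)\le\bar c\Delta$ for every state $s$ with $x\in\Gamma$.

Apply $Q$ to a state in $H$. Except with probability $\eta+2M\xi$, exactly one player trembles and the pair remains $CC$. If her new aspiration exceeds $\sigma_i$, then $x\in\Gamma$. If not, then except with probability $M\xi/\varepsilon$ the pair $CC$ persists, and the state is in $H$ from date $n$ on. Therefore

$$S(s,H^c)\le\bar c\Delta\qquad(s\in H).$$

Next, $S^3(s,H)\ge c$ for every state $s$, because each of the following steps has probability at least $c$.

1. The first application of $S$ waits at least $n$ periods, leaving $x$ within $\varepsilon W$ of the convex hull of the payoffs. Both aspirations are then at least $-\varepsilon W$. If the $\theta_i$ are positive, the larger exceeds a positive constant.
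2. In the second, the player with the smaller aspiration trembles alone and successfully. Claim 2 applies, and the wait ends at a state satisfying (8).
3. In the third, the player with the larger aspiration trembles alone and successfully. This puts $x$ in $\Gamma$, and the wait ends in $H$.

By (2), $\mu(H^c)\le3\bar c\Delta+(1-c)\mu(H^c)$. Hence $\ell\le\mu(H^c)\le\bar c\Delta$, and the bounds on $N$ give both theorems. ∎

*Proof of Proposition 2.* Say $\sigma_2<\max\Lambda_2$. Define successful trembles with $y=\sigma_2$, and put $\beta=\mu(x_2\ge\sigma_2+r/2)$. At such a state, either the pair is not $CC$, or player 2 switches with probability at least $q_2(r/2)$. By stationarity, $\ell\ge c\beta$.

Suppose $\eta\le\varepsilon$, and fix $T>0$ with $We^{-T}<r/16$. With probability at least $c$, player 2 does not tremble during $\lceil T/\varepsilon\rceil$ periods. If also at most $r/(16\sigma_2\varepsilon)$ of these periods have a pair other than $CC$, she ends with $x_2\ge\sigma_2-r/8$. By Markov's inequality,

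$$\mu(x_2\ge\sigma_2-r/8)\ge c-\bar c\ell.$$

A successful tremble from such a state keeps $x_2\ge\sigma_2+r/2$ for $\lfloor r/(4W\varepsilon)\rfloor$ periods, unless she trembles again. Decomposing by the date of her last tremble gives $\beta\ge c(\eta/\varepsilon)(c-\bar c\ell)$. Hence $\ell\ge c\eta/\varepsilon$.

Suppose $\eta>\varepsilon$. Over $\lfloor r/(4W\eta)\rfloor$ periods, rule (1) moves $x_2$ by at most $r/4$ in total. With probability at least $c$, she trembles exactly $\lceil2W/r\rceil+2$ times in these periods, always successfully. She then ends above $\sigma_2+r/2$, so $\beta\ge c$. ∎

*Proof of Theorem 3.* Here $\theta>\sigma$. Put $d=\min\{\sigma-\delta,\theta-\sigma\}/3$. Let $q$ equal $q_0$ on $[y_0,d]$ and $1-\zeta$ on $[2d,\infty)$, with $q(0)=0$ and linear interpolation in between. The frozen chain is the same at every point of the box

$$B=[\sigma-d,\sigma]\times[\sigma+y_0,\sigma+d],$$

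and it does not depend on $y_0$.

For $\zeta=0$, its unique invariant distribution gives $CC,CD,DD$ weights proportional to $1,q_0,q_0$. The mean payoffs are

$$\bar u_1=\sigma-\frac{(2\sigma-\delta)q_0}{1+2q_0},\qquad\bar u_2=\sigma+\frac{(\theta+\delta-2\sigma)q_0}{1+2q_0}.$$

Choose $q_0$, and then $\zeta>0$, so small that the mean payoffs satisfy $\sigma-d<\bar u_1<\sigma<\bar u_2<\sigma+d$. Then choose a positive $y_0<\bar u_2-\sigma$ such that a tremble from $\sigma$ lands in $(\sigma+y_0,\sigma+d)$ with positive probability.

The drift points strictly inward on each side of $B$. Enlarge $B$ by $h<y_0/2$ in every direction, obtaining $B'$. For small $h$, the drift still points inward in the four strips between corresponding sides of $B$ and $B'$. By (6) there is $c_1>0$ such that, starting within $h/2$ of $B$, w.h.p. the process stays in $B'$ until date $e^{c_1/\varepsilon}$.

Suppose $\ell\to0$ along a sequence with $\varepsilon,\eta\to0$ and $\eta\ge e^{-c_1/\varepsilon}$. Proposition 2 gives $\eta/\varepsilon\to0$. For any fixed $T$, a stationary stretch of $T/\varepsilon$ periods then has, with probability tending to 1, no tremble and a vanishing fraction of pairs other than $CC$. So under $\mu$ aspirations converge in probability to $(\sigma,\sigma)$.

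Apply $S$ once. With probability bounded away from zero, player 2 alone trembles into $(\sigma+y_0,\sigma+d)$, and the wait is at most $e^{c_1/\varepsilon}$. By (2), $\mu(x\in B')$ is bounded away from zero. But player 2's disappointment at $CC$ is at least $y_0/2$ on $B'$, so $\ell\ge c\,\mu(x\in B')$. This is a contradiction. ∎

*Proof of Theorem 4(i).* Let $\bar p=\lim_{y\to\infty}p(y)\in(0,1)$ and $\bar q=1-\bar p$. Put

$$\rho=\max\{\bar p,\ \bar p^2+\bar q^2\},\qquad A=\begin{pmatrix}\bar p^2+\bar q^2&\bar p\bar q\\ \bar q&\bar p\end{pmatrix}.$$

When both aspirations are large and at most $\theta$, the matrix $A$ approximates the transition probabilities between the classes "diagonal" and "$CD$". Its Perron root $\rho_1$ exceeds both diagonal entries and is less than 1. Choose $0<\gamma'<\gamma$ with

$$\rho<e^{-\gamma}<e^{-\gamma'}<\rho_1.$$

Let $v$ be a positive right Perron eigenvector, regarded as a function of the pair, with $v(DC)=0$. Choose $J>\sigma+2$ large and $w_0\in(0,1)$ small so that the following hold.

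[1] If $J\le x_1,x_2\le\theta$ and $\omega_t\ne DC$, the conditional mean of $v(\omega_{t+1})$ is at least $e^{-\gamma'}v(\omega_t)$.

[2] If $\max x\ge J$, a diagonal pair is followed by a diagonal pair with probability at most $e^{-\gamma}-2w_0$.

For [2], the probability is $p'p''+(1-p')(1-p'')$, with $p'$ close to $\bar p$ and $p''\in[\bar p,1]$. It is linear in $p''$, so it is at most $\rho+o(1)$ as $J\to\infty$.

Finally, choose $L\ge2$ with $e^{-\gamma(L-1)}<w_0$. None of these choices depends on $\theta$, and neither do the constants $c_1,c_2$ below. Let $\theta>2JL$ and write $\Sigma=x_1+x_2$. In Steps 1 and 2, aspirations are nonnegative.

*Step 1: lowering both aspirations.* Let $w(\omega)$ equal 1 on the diagonal and $w_0$ off it. While $2J\le\Sigma<\theta/L$, the quantity $\Sigma^{-\gamma/\varepsilon}w(\omega)$ is a supermartingale.

- At a diagonal pair, $\Sigma^{-\gamma/\varepsilon}$ is multiplied by at most $\lambda^{-\gamma/\varepsilon}\to e^\gamma$, and [2] applies.
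- At an off-diagonal pair, it is multiplied by at most $(1+\varepsilon(L-1))^{-\gamma/\varepsilon}<w_0$.

So after a downward crossing of $\theta/L$, the probability that $\Sigma$ falls below $2J$ before returning to $\theta/L$ is at most

$$w_0^{-1}\bigl(2JL/(\lambda\theta)\bigr)^{\gamma/\varepsilon}. \tag{9}$$

*Step 2: lowering one aspiration.* Let $B$ be the set of states with an off-diagonal pair and $\Sigma<\theta/L$. Start in $B$, say at $CD$. With probability at least $\tilde p^{\lceil1/\varepsilon\rceil}$, this pair is held for $\lceil1/\varepsilon\rceil$ periods. Then $x_1\le\theta/2\le x_2\le\theta$.

Restart the clock, and let $T$ be the first date at which $x_1\le J$ or the pair is $DC$. Up to $T$ we have $x_1\le x_2$ and $x_1(t)\le\sigma+\lambda^t\theta$. Hence $T\le\lceil\varepsilon^{-1}\log\theta\rceil$. By [1], $e^{\gamma't}v(\omega_t)$ stopped at $T$ is a submartingale, so

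$$\operatorname{Prob}(\omega_T\ne DC)\ge c\,\theta^{-\gamma'/\varepsilon}.$$

If $\omega_T$ is diagonal, then $T>0$ and both aspirations exceed $J-1$, so $CD$ follows with probability at least $c$. By (4), $CD$ is then held forever with probability at least $ce^{-\Phi(J)/\varepsilon}$.

Thus each visit to $B$ is among the last $\bar c/\varepsilon$ visits with conditional probability at least $e^{-(\gamma'\log\theta+c_1)/\varepsilon}$. The expected number of visits is therefore at most $\bar c\varepsilon^{-1}e^{(\gamma'\log\theta+c_1)/\varepsilon}$.

*Step 3: the reduced chain.* A downward tremble at an off-diagonal pss leaves both players satisfied. An upward tremble leaves aspirations nonnegative and $\Sigma\ge\theta$. To converge to a diagonal pss, $\Sigma$ must then fall below $2J$.

There is a visit to $B$ between any two downward crossings of $\theta/L$. By (9) and Step 2, the reduced chain therefore moves from an off-diagonal pss to a diagonal one with probability at most

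$$e^{-[(\gamma-\gamma')\log\theta-c_2]/\varepsilon}.$$

At a diagonal pss, with probability at least $c$, a player trembles upward by at most 1 and then switches alone. By (4), the resulting off-diagonal pair is held forever with probability at least $ce^{-\Phi(\sigma+1)/\varepsilon}$. Balancing the two flows gives

$$\mu^*(CC)+\mu^*(DD)\le\bar c\,e^{-[(\gamma-\gamma')\log\theta-c_2-\Phi(\sigma+1)]/\varepsilon}.$$

For large $\theta$, this tends to zero with $\varepsilon$. ∎

*Proof of Theorem 4(ii).* Choose $\sigma<\sigma'<\beta_0<\beta_1<\min\{2\sigma,\theta/2\}$ so that a tremble from $\sigma$ exceeds $\beta_1$ with positive probability. Put

$$\chi=\theta/2-\beta_1,\qquad\kappa=\chi/(4\theta^2),\qquad k=\kappa(\beta_1-\beta_0).$$

Fix a small $r>0$ and put $y=r(\theta+\chi)/2$. If $r$ is small enough, then $r+r^2\le\chi/(2\theta)$, and every sufficiently small $\delta$ satisfies

$$\delta+\sigma r^2+\frac{\theta r(1+r^2)}2<y,\qquad y+2\delta<\min\Bigl\{\frac{r(\theta/2+3\chi/4)}{1+r},\ \beta_0-\sigma\Bigr\}, \tag{10}$$

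as well as $\delta+r\theta<\sigma$ and $\delta<\min\{y,\ \beta_0-\sigma',\ ky/12\}$.

Let $q^0(z)$ be zero for $z\le\sigma'$ and equal to $r^{2+(\theta-z)/\delta}$ on $[\beta_0-\delta,\theta]$. Extend it linearly in between, and as a constant beyond $\theta$. For $z>0$, define

$$q(z)=\max\bigl\{q^0(z),\ q_0\min\{1,(z/y)^{y/\delta}\}\bigr\}.$$

The number $q_0\in(0,q^0(\beta_0-\delta))$ will be taken small. Then $p=1-q$ is an inertia function, $q\le r^2$, and

$$q=q_0\text{ on }[y,\sigma'],\qquad q(z-\delta)=rq(z)\text{ on }[\beta_0,\theta],\qquad\Phi(y+2\delta)\le\frac{6q_0\delta}{y}<\frac{kq_0}2. \tag{11}$$

*Claim.* Suppose that initially either $x_1=\sigma$ and $x_2>\beta_1$, or $x_1\le\sigma$ and $x_2=\theta$. Then the probability that $CD$ is eventually played forever tends to 1, uniformly over these states.

The claim implies the result. From the $CC$ pss, the reduced chain moves to $CD$ with probability at least $c$. At the $CD$ pss, a tremble of player 2 leaves both satisfied, and a tremble of player 1 is covered by the claim. So the chain leaves $CD$, and likewise $DC$, with vanishing probability. Balancing flows gives $\mu^*(CC)\to0$.

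To prove the claim, let $G=\{x_1\le\sigma',\ x_2\ge\beta_0\}$ and $N=e^{kq_0/(2\varepsilon)}$.

*Step 1: how $G$ can be left.* With $q^0$ in place of $q$, player 1 never switches on $G$. Every invariant distribution is then a mixture of $CC$, $CD$, and the distribution on $DD,DC$ with weights in the ratio $1:r$. Each of these satisfies $u_1(\pi)\le\sigma$ and $f(u(\pi))\ge\theta$, where

$$f(x)=(1+r)x_1/r+x_2.$$

Initially $x_1\le\sigma$ and $f\ge\theta$. Apply (6) to $-x_1$ and to $f$. W.h.p., $x_1<\sigma'$ and $f\ge\theta-\chi/4$ up to the exit from $G$ or date $e^{c/\varepsilon}$. By the last part of Lemma 1, this also holds for $q$, with $c$ independent of small $q_0$. Take $kq_0<c$.

By (10), an exit from $G$ before date $N$ must then cross, from top to bottom, the strip

$$y+\delta\le x_1\le\sigma',\qquad\beta_0\le x_2\le\beta_1.$$

*Step 2: crossing the strip is unlikely.* In the strip, $q(x_1)=q(x_1-\delta)=q(x_2-\sigma)=q_0$ and $q(x_1-\sigma)\le q_0$. Put

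$$Y=\frac{q_0x_2}{\varepsilon}+\frac\theta2\Bigl(\mathbf 1_{CD}-\frac{q_0}{q(x_2)}\mathbf 1_{DC}\Bigr).$$

Up to terms vanishing with $\varepsilon$, the expected increment of $Y$, divided by $q_0$, is bounded below as follows.

| Current pair | Lower bound |
|---|---|
| $CD$ | $\theta-\beta_1-\theta/2=\chi$ |
| $DC$ | $-\beta_1+\theta/2=\chi$ |
| $DD$ | $-\beta_1+(\theta/2)(1-r^2-r)\ge3\chi/4$ |
| $CC$ | $-\beta_1+\theta/2-O(q_0)$ |

For small $q_0$, the increment of $Y$ thus has mean at least $\chi q_0/2$ and absolute value at most $\theta$. It is $O(q_0)$ unless $CD$ is entered or left, which has probability at most $q_0$. Its second moment is therefore at most $2\theta^2q_0$.

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $e^{-\kappa Y}$ is a supermartingale in the strip. A crossing that starts at a given date has probability at most $\bar ce^{-kq_0/\varepsilon}$. Summing over dates, the probability of leaving $G$ by date $N$ tends to zero.

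*Step 3: settling at $CD$.* Let $x\in G$ with $x_1\ge y+\delta$, and let $\pi$ be invariant. Balancing player 1's switches gives $\pi(DD)\le\pi(CD)+\pi(CC)$, so $\pi(DD)\le1/2$. Balancing the flows at $CC$ and at $DC$ gives

$$\pi(CC)\le r^2\pi(DD),\qquad\pi(DC)\le r[\pi(DD)+\pi(CC)].$$

By (10), $u_1(\pi)<y$. So by Lemma 1, from any state in $G$, w.h.p. the process leaves $G$ or reaches $x_1\le y+\delta$ within $n$ periods.

In the latter event, within $n$ further periods it leaves $G$, or player 1 plays $C$, or $x_1$ exceeds $y+\delta$. This is because $n$ plays of $D$ by player 1 would bring $x_2$ below $\beta_0$. At the first such date, unless the process has left $G$, the pair $CD$ is reached within two periods with probability at least $c$, and with $x_1\le y+2\delta$. Holding $CD$ for $2n$ periods then gives $x_1\le\theta\varepsilon^2$.

By (4), each block of $5n$ periods starting in $G$ therefore has probability at least $ce^{-\Phi(y+2\delta)/\varepsilon}$ of containing either an exit from $G$ or a play of $CD$ with $x_1\le\theta\varepsilon^2$. By (11), one of these occurs before date $N$ with probability tending to 1. Step 2 makes an exit unlikely. After such a play of $CD$, the pair persists forever with probability at least $1-M\theta\varepsilon$, by (4). This proves the claim. ∎
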